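# A Lower Bound on the Barrier Parameter of Every Primal-Dual Domain in Self-Scaled Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly feasible pair of conic programs over a symmetric cone of rank $r$ can have a primal feasible set, or a dual feasible set, whose optimal barrier parameter is far below $r$. We prove that this cannot happen on both sides. For every strictly feasible instance, every self-concordant barrier for the primal-dual feasible domain has parameter at least $r$. The barrier may depend on the data, and neither nondegeneracy nor strict complementarity is assumed. It follows that the standard primal-dual barrier is optimal on each such instance up to the factor $2-1/r$, and this factor is sharp. Hauser stated that the parameter of a self-scaled barrier for the cone is always sufficient for the primal-dual domain. We show that this statement needs correction: the standard barrier has parameter at most $2r-1$ there, and over an irreducible cone every integer from $r$ to $2r-1$ is the optimal parameter of some instance. For instances with a unique primal-dual solution we also obtain an asymptotic lower bound on the number of short steps, for any self-concordant barrier.

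**Key words.** symmetric cones, self-concordant barriers, barrier parameter, primal-dual methods, semidefinite programming, central path, lower bounds.

**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 90C22, 52A20, 17C20.

## 1 Introduction

The parameter of a self-concordant barrier governs the iteration bounds of interior-point methods, and lower bounds for it are known for several families of convex sets. Nesterov-Nemirovskii [12] treated simple corners of polyhedra and the semidefinite cone. Güler-Tunçel [5] proved that the optimal parameter of a homogeneous cone is its rank. Hildebrand [7] gave a bound in terms of cross-ratios and applied it to norm cones and power cones; see also [8]. The feasible sets of a conic program, however, are slices of the cone, and a slice can have much better barriers than the cone has. In this article we determine how much a primal-dual method can gain from this on a given instance.

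Let $K$ be a symmetric cone of rank $r\ge1$, realized as the cone of squares of a Euclidean Jordan algebra $E$ with identity $e$. We identify $E$ with its dual by the trace inner product $\langle\cdot;\cdot\rangle$. A *strictly feasible instance* consists of a subspace $L\subseteq E$ and two points $x_0,s_0\in K^\circ$. It asks to minimize $\langle x;s_0\rangle$ and $\langle x_0;s\rangle$ over the respective sets
$$\mathcal F(P):=(x_0+L)\cap K,\qquad \mathcal F(D):=(s_0+L^\perp)\cap K .$$
Following Hauser [6], we regard the pair as the single problem of minimizing the duality gap $\delta(x,s):=\langle x;s\rangle$ over
$$\mathcal F(PD):=\mathcal F(P)\times\mathcal F(D).$$
The function $\delta$ is affine on this domain. For $0<\eta\le\infty$ we put $\mathcal F_\eta(PD):=\mathcal F(PD)\cap\{\delta\le\eta\}$.

A $\nu$-self-scaled barrier $F$ for $K$ and its dual $F_\sharp$ (see [13]) define the barrier $\mathfrak F(x,s):=F(x)+F_\sharp(s)$ on $\mathcal F(PD)$. The *standard barrier* $F=-\ln\det$ has $\nu=r$. Lemma 3.4 of [6] states that $\mathfrak F$ has parameter $\nu$, half of what the sum rule gives. This raises the question of what the best parameter for $\mathcal F(PD)$ is, and whether some instances allow one below $r$.

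Write $\vartheta(C)$ for the infimum of the parameters of all self-concordant barriers for $C$. Our main result is the following.

**Theorem 1.1.** *For every strictly feasible instance over a symmetric cone of rank $r$, and every $0<\eta\le\infty$,*
$$\vartheta\big(\mathcal F_\eta(PD)\big)\ge r .$$
*In particular, $\vartheta(\mathcal F(P))+\vartheta(\mathcal F(D))\ge r$.*

The case $L=E$ is the known bound $\vartheta(K)\ge r$. Generic instances are also within reach of [12]. At a strictly complementary, primal and dual nondegenerate solution of a semidefinite program (see Alizadeh-Haeberly-Overton [1]), the two tangent cones are, up to linear subspaces, semidefinite cones whose ranks add up to $r$.

The difficulty lies in the degenerate instances, where both tangent cones may be half-spaces or strict complementarity may fail. These cannot be reached by perturbation, because $\vartheta$ can drop in the limit. For example, the intersection of two overlapping unit discs has $\vartheta=2$ until their centers coincide, and then it has $\vartheta=1$. We know of no earlier bound of this kind that covers all instances.

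The second result gives the range of possible values.

**Theorem 1.2.** *Let $K$ be a symmetric cone of rank $r$, and consider strictly feasible instances over $K$.*

*i) If $F$ is $\nu$-self-scaled, then $\mathfrak F$ is a $(2\nu-1)$-self-concordant barrier for $\mathcal F(PD)$.*

*ii) For the standard barrier, the least parameter of $\mathfrak F$ is at most $(2-1/r)\,\vartheta(\mathcal F(PD))$, with equality for some instance.*

*iii) If $K$ is irreducible, then every integer from $r$ to $2r-1$ equals $\vartheta(\mathcal F(PD))$ for some instance.*

Thus the parameter stated in [6] cannot be lowered below $r$ on any instance, and on some instances no barrier attains it. The value $2r-1$ occurs for every semidefinite relaxation of max-cut on $r$ vertices. The other results of [6] do not use the value of this parameter.

Section 3 introduces an integer lower bound for $\vartheta$ and shows how it splits at a face. Section 4 extracts from the central path one system of idempotents along which both feasible sets can be split. Theorem 1.1 follows in Section 5 by induction on the rank. If one feasible set is a cone, the central path gives no splitting, and we use an auxiliary problem with one additional rank-one constraint. Section 6 proves Theorem 1.2, and Section 7 treats short-step methods.

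Throughout, $C^\circ$ is the relative interior of $C$, and barriers are defined on relative interiors. A point has $\vartheta=0$. We write $x\preceq y$ if $y-x\in K$. For curves, $x_\mu\asymp y_\mu$ means that $\rho^{-1}y_\mu\preceq x_\mu\preceq\rho y_\mu$ for some constant $\rho>0$ and all small $\mu>0$.

## 2 Background results and further notation

Let $C$ be a closed convex set without lines. A *$\vartheta$-self-concordant barrier* for $C$ is a convex function $f\in\mathcal C^3(C^\circ,\mathbb R)$ that tends to infinity at the relative boundary and satisfies
$$|f'''(z)[h,h,h]|\le2\|h\|_z^3,\qquad |f'(z)[h]|\le\vartheta^{1/2}\|h\|_z,$$
where $\|h\|_z^2:=f''(z)[h,h]$.

**Proposition 2.1 (Nesterov-Nemirovskii [12]; see also [11], Chapter 4).** *Let $f$ be a $\vartheta$-self-concordant barrier for $C$, and let $z\in C^\circ$ and $z'\in C$.*

*i) $\|\cdot\|_z$ is a norm, and $z+h\in C$ whenever $\|h\|_z\le1$.*

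*ii) For $h\ne0$ the function $t\mapsto1/\|h\|_{z+th}$ is $1$-Lipschitz on its domain.*

*iii) $f'(z)[z'-z]\le\vartheta$, and $f((1-\tau)z+\tau z')\le f(z)-\vartheta\ln(1-\tau)$ for $0\le\tau<1$.*

*Moreover, the sum of a $\vartheta_1$-barrier for $C_1$ and a $\vartheta_2$-barrier for $C_2$ is a $(\vartheta_1+\vartheta_2)$-barrier for $C_1\times C_2$.* □

For an idempotent $c\in E$ let $E(c):=\{x:c\circ x=x\}$ and $K(c):=K\cap E(c)$, and let $\pi_c$ be the orthogonal projection onto $E(c)$. We allow $c=0$, in which case $K(c)^\circ=\{0\}$. The Peirce decomposition of $x$ with respect to $c$ is
$$x=\pi_cx+x_{1/2}+\pi_{e-c}x .$$
In the semidefinite case $c$ is an orthogonal projector, $\pi_cx=cxc$ is a diagonal block, and $x_{1/2}$ is the off-diagonal part.

**Proposition 2.2 (see Faraut-Korányi [4], Chapters III, IV and VI).**

*i) $E(c)$ is a Euclidean Jordan algebra with identity $c$, and its cone of squares $K(c)$ is a face of $K$. The map $\pi_c$ takes $K$ onto $K(c)$ and $K^\circ$ onto $K(c)^\circ$. Each $x\in K$ lies in $K(c)^\circ$ for exactly one $c$, its support.*

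*ii) Let $c,u,v$ be mutually orthogonal idempotents. Then $\pi_{c+u}\pi_{c+v}=\pi_c$. For $y\in E(c)$ and $w\in E(u)$, the sum $y+w$ lies in $K(c+u)$ if and only if $y\in K(c)$ and $w\in K(u)$. The same holds for the relative interiors.*

*iii) For nonzero reals $\sigma,\tau$, multiplying the three Peirce components by $\sigma^2,\sigma\tau,\tau^2$ is an automorphism of $K$.*

*iv) Inversion reverses the order $\preceq$ on $K^\circ$. If $x\in K^\circ$ and $y\in K$, then $y\preceq\langle y;x^{-1}\rangle\,x$.*

*v) Let $d$ be a primitive idempotent, and let $x\in K$ satisfy $\langle x;d\rangle=1$. There is an automorphism $g$ of $K$ such that $g^*d=d$, $gx\in d+K(e-d)$, and $(gy)^{-1}=(g^*)^{-1}y^{-1}$ for all $y\in K^\circ$.* □

The map in *v)* is a Frobenius transformation ([4], Section VI.3). For matrices it is one step of symmetric Gaussian elimination.

If an affine subspace $A\subseteq E(c)$ meets $K(c)^\circ$, then $A\cap K(c)$ has affine hull $A$ and relative interior $A\cap K(c)^\circ$. We use this without further comment.

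## 3 Corners

We first put the Nesterov-Nemirovskii argument for the orthant into a form that survives limits. Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector and $\mathbf e_1,\dots,\mathbf e_k$ the unit vectors. All convex sets below are closed and contain no lines.

**Definition 3.1.** Let $0<\varepsilon<1$. A *$(k,\varepsilon)$-corner* of $C$ is an affine map $\varphi:\mathbb R^k\to\operatorname{aff}C$ such that
$$\varphi\big([\varepsilon,1/\varepsilon]^k\big)\subset C^\circ,\qquad \varphi\big(\mathbf 1-(1+\varepsilon)\mathbf e_i\big)\notin C\quad(i=1,\dots,k).$$
The *corner number* $\kappa(C)$ is the supremum of the integers $k\ge0$ such that $C$ has a $(k,\varepsilon)$-corner for every $\varepsilon$.

By convexity, a $(k,\varepsilon)$-corner remains one when $\varepsilon$ is increased. The identity map shows that $\kappa(\mathbb R^k_+)\ge k$.

**Lemma 3.2.** *Let $f$ be a $\vartheta$-self-concordant barrier for $C$ and $\varphi$ a $(k,\varepsilon)$-corner of $C$. Then*
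$$f'(\varphi(\mathbf 1))\big[\varphi(\varepsilon\mathbf 1)-\varphi(\mathbf 1)\big]\ \ge\ k\Big(\frac{1-\varepsilon}{1+\varepsilon}-2\varepsilon(\vartheta+1)\Big).\tag{3.1}$$
*Consequently $\vartheta(C)\ge\kappa(C)$.*

*Proof.* Put $z=\varphi(\mathbf 1)$, $p_i=\varphi(\mathbf 1+\mathbf e_i)-z$ and $T=(1-\varepsilon)/\varepsilon$. The function $g(t)=f(z+tp_i)$ is defined on $[0,T]$. Since $z-(1+\varepsilon)p_i\notin C$, Proposition 2.1 *i)* gives $1/\|p_i\|_z\le1+\varepsilon$. Part *ii)* then gives $g''(t)\ge(1+\varepsilon+t)^{-2}$, and part *iii)* gives $g'(T/2)\le2\vartheta/T$. Hence
$$-f'(z)[p_i]=\int_0^{T/2}g''(t)\,dt-g'(T/2)\ \ge\ \frac1{1+\varepsilon}-\frac{2(\vartheta+1)}T .$$
As $\varphi(\varepsilon\mathbf 1)-z=-(1-\varepsilon)\sum_ip_i$, this proves (3.1). The left-hand side of (3.1) is at most $\vartheta$, and the last claim follows by letting $\varepsilon\to0$. □

**Lemma 3.3.**

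*i) $\kappa(C_1\times C_2)\ge\kappa(C_1)+\kappa(C_2)$.*

*ii) Let $\psi_t:\operatorname{aff}B\to\operatorname{aff}C$, $t>0$, be affine maps. Suppose that each point of $B^\circ$ is mapped into $C^\circ$ for all sufficiently small $t$, and each point outside $B$ is mapped outside $C$ for all sufficiently small $t$. If $\varphi$ is a $(k,\varepsilon)$-corner of $B$, then $\psi_t\circ\varphi$ is one of $C$ for all small $t$. Hence $\kappa(C)\ge\kappa(B)$. This applies in particular to any affine section $B$ of $C$ that meets $C^\circ$.*

*iii) Let $b,d$ be orthogonal idempotents with $d\ne0$, let $N\subseteq E(b)$ be a subspace, and let $y\in K(b)^\circ$. Then*
$$\kappa\Big(\big(\mathbb R(d+y)+N\big)\cap K(b+d)\Big)\ \ge\ 1+\kappa\big((y+N)\cap K(b)\big).$$

*Proof.* *i)* The product of two corners is a corner.

*ii)* By convexity, Definition 3.1 imposes conditions on only finitely many points, namely the vertices of the cube and $k$ further points.

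*iii)* Let $\varphi$ be a $(k,\varepsilon^2)$-corner of $(y+N)\cap K(b)$. Consider the linear map
$$\hat\varphi(\tau,w):=\tau d+\tau\varphi(0)+\big(\varphi(w)-\varphi(0)\big)$$
from $\mathbb R^{1+k}$ to $\mathbb R(d+y)+N$. For $\tau>0$ it equals $\tau(d+\varphi(w/\tau))$. It therefore maps $[\varepsilon,1/\varepsilon]^{1+k}$ into $K(b+d)^\circ$, and it maps the points $(1,\mathbf 1-(1+\varepsilon)\mathbf e_i)$ outside $K$. Finally $\hat\varphi(-\varepsilon,\mathbf 1)\notin K$, because its coefficient of $d$ is negative. So $\hat\varphi$ is a $(k+1,\varepsilon)$-corner. □

The next proposition adds the corners within a face to the corners transverse to it.

**Proposition 3.4.** *Let $x\in K$ have support $c$, and let $N\subseteq E$ be a subspace such that $x+N$ meets $K^\circ$. Define the* face *and the* transverse cone *of $(x+N)\cap K$ at $x$ by*
$$\Phi:=\big(x+N\cap E(c)\big)\cap K(c),\qquad T:=\pi_{e-c}N\cap K(e-c).$$
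*Then $\pi_{e-c}N$ meets $K(e-c)^\circ$, and*
$$\kappa\big((x+N)\cap K\big)\ge\kappa(\Phi)+\kappa(T).$$
*The inequality remains true if $(x+N)\cap K$ is intersected with $\{\langle\cdot;s\rangle\le\eta\}$, where $s\in E(e-c)$ and $\eta>0$.*

*Proof.* The first claim holds because $\pi_{e-c}N=\pi_{e-c}(x+N)$. Choose a linear right inverse $\sigma:\pi_{e-c}N\to N$ of $\pi_{e-c}$, and define
$$\psi_t(y,w):=y+t\,\sigma w\ \in\ x+N\tag{3.2}$$
on $\operatorname{aff}\Phi\times\operatorname{aff}T$. Let $g_t$ be the automorphism of $K$ that multiplies the Peirce components for $c$ by $1,t^{-1/2},t^{-1}$. Then
$$g_t\psi_t(y,w)\to y+w\qquad(t\to0).\tag{3.3}$$
The limit lies in $K^\circ$ if $(y,w)\in(\Phi\times T)^\circ$, and outside $K$ if $(y,w)\notin\Phi\times T$. The same is then true of $\psi_t(y,w)$ for small $t$. Moreover, $\langle\psi_t(y,w);s\rangle=t\langle\sigma w;s\rangle<\eta$ for small $t$. Both inequalities now follow from Lemma 3.3 *i)* and *ii)*. □

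For a subspace $N\subseteq E(c)$ define
$$\kappa_c(N):=\min\big\{\kappa\big((y+N)\cap K(c)\big):\ y\in K(c)^\circ\big\}.$$
By Lemma 3.3 *ii)*, $\kappa_c(N)$ does not decrease when $N$ is enlarged.

**Corollary 3.5.** *Let $c=c_1+\dots+c_m$ be a sum of orthogonal idempotents, and let $N\subseteq E(c)$ be a subspace that meets $K(c)^\circ$. Suppose that each of the subspaces $N_j:=(\pi_{c_j+\dots+c_m}N)\cap E(c_j)$ meets $K(c_j)^\circ$. Then*
$$\kappa\big(N\cap K(c)\big)\ge\sum_j\kappa_{c_j}(N_j).$$

*Proof.* Apply Proposition 3.4 in $E(c)$ at a point of $N_1\cap K(c_1)^\circ$. The face is $N_1\cap K(c_1)$. The transverse cone is cut out by $\pi_{c_2+\dots+c_m}N$, which satisfies the hypotheses with the same subspaces $N_2,\dots,N_m$. Now use induction on $m$. □

## 4 Idempotents from the central path

The central path of a strictly feasible instance consists of the unique strictly feasible pairs with $s_\mu=\mu x_\mu^{-1}$, $\mu>0$. We need a description of its end that does not assume strict complementarity. Puiseux expansions of the path are studied in [2, 10]. Related block structures appear in the work of Sremac-Woerdeman-Wolkowicz [16] and in Pataki's normal form [15]. Proposition 4.2 is a tool in this spirit, and we prove it in the form required here.

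**Lemma 4.1.** *Let $x\in K$, let $c$ be an idempotent, and suppose that $x\succeq\varepsilon\pi_cx$ with $0<\varepsilon<1$. Then*
$$\varepsilon^2\pi_cx+\frac{\varepsilon}{1+\varepsilon}\,\pi_{e-c}x\ \preceq\ x\ \preceq\ 2(\pi_cx+\pi_{e-c}x).$$
*The upper bound holds for every $x\in K$.*

*Proof.* By Proposition 2.2 *iii)*, $\pi_cx-x_{1/2}+\pi_{e-c}x\in K$. This is the upper bound. Multiplying the Peirce components of $x-\varepsilon\pi_cx\in K$ by $1+\varepsilon$, $1$ and $(1+\varepsilon)^{-1}$ gives
$$(1-\varepsilon^2)\pi_cx+x_{1/2}+(1+\varepsilon)^{-1}\pi_{e-c}x\in K,$$
which is the lower bound. □

**Proposition 4.2.** *The central path of a strictly feasible instance converges to an optimal pair $(x^*,s^*)$. There are orthogonal idempotents $c_0,\dots,c_m$ with sum $e$, where $m\ge1$ and $c_0,c_m$ may be zero, for which the following holds. Write $\pi_{\le j}$ and $\pi_{\ge j}$ for the projections belonging to $c_0+\dots+c_j$ and $c_j+\dots+c_m$.*

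*i) $x^*\in K(c_0)^\circ$ and $s^*\in K(c_m)^\circ$.*

*ii) $\pi_{\ge j}L$ meets $K(c_j)^\circ$ for $1\le j\le m$.*

*iii) $\pi_{\le j}L^\perp$ meets $K(c_j)^\circ$ for $0\le j\le m-1$.*

*Proof.* Let $0<\lambda\le\mu$. The vectors $x_\lambda-x_\mu$ and $s_\lambda-s_\mu$ are orthogonal, so
$$\langle x_\lambda;s_\mu\rangle+\langle x_\mu;s_\lambda\rangle=r(\lambda+\mu)\le2r\mu .$$
Both terms are nonnegative, and Proposition 2.2 *iv)* yields
$$x_\lambda\preceq2r\,x_\mu,\qquad s_\lambda\preceq2r\,s_\mu.\tag{4.1}$$
In particular the path is bounded for $\mu\le1$. Inverting the bound on $s_\mu$ shows that $\mu e\preceq\rho x_\mu$ for these $\mu$. Here and below $\rho$ denotes a constant whose value may change.

The path is semialgebraic, and a bounded semialgebraic function of $\mu$ has a Puiseux expansion at $0$ with nonnegative exponents (see [3]). Hence the path converges, and for some integer $q\ge1$,
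$$x_\mu=\sum_{i=0}^{q-1}\mu^{i/q}y_i+O(\mu).$$
Choose distinct numbers $\tau_0,\dots,\tau_{q-1}\in(0,1]$. The Vandermonde matrix $(\tau_l^{i/q})$ is invertible. So each $\mu^{i/q}y_i$ is a fixed linear combination of the points $x_{\tau_l\mu}$, up to an error $O(\mu)$. By (4.1) and $\mu e\preceq\rho x_\mu$, for small $\mu$ we have
$$\mu^{i/q}y_i\preceq\rho\,x_\mu\qquad(0\le i<q).\tag{4.2}$$

Let $u$ be a nonzero idempotent. If all $\pi_uy_i$ vanish, then $\pi_ux_\mu\asymp\mu u$. Otherwise let $i$ be the first index with $\pi_uy_i\ne0$, and put $\alpha=i/q$. Then $\pi_uy_i=\lim\mu^{-\alpha}\pi_ux_\mu$ lies in $K(u)$. Let $c\ne0$ be its support. By (4.2),
$$\pi_cx_\mu\asymp\mu^\alpha c\asymp\mu^\alpha\pi_uy_i\preceq\rho\,\pi_ux_\mu .$$
Lemma 4.1, applied in $E(u)$, gives
$$\pi_ux_\mu\asymp\mu^\alpha c+\pi_{u-c}x_\mu .$$
Also $\pi_{u-c}y_l=0$ for all $l\le i$.

Start with $u=e$ and repeat this step with $u-c$ in place of $u$. After at most $r$ steps we obtain
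$$x_\mu\asymp\sum_{j=0}^m\mu^{\alpha_j}c_j,\qquad s_\mu\asymp\sum_{j=0}^m\mu^{1-\alpha_j}c_j,\qquad0=\alpha_0<\dots<\alpha_m=1.$$
We set $c_0=0$ or $c_m=0$ if the exponent $0$ or $1$ does not occur. The second relation follows from the first by inversion.

Letting $\mu\to0$ proves *i)*, and $\langle x^*;s^*\rangle=0$ shows optimality. For $j\ge1$ we have $\pi_{\ge j}x^*=0$, and therefore
$$\mu^{-\alpha_j}\pi_{\ge j}x_\mu=\mu^{-\alpha_j}\pi_{\ge j}(x_\mu-x^*)\in\pi_{\ge j}L .$$
These vectors are bounded, and every limit point lies between two positive multiples of $c_j$. This proves *ii)*. The proof of *iii)* is symmetric. □

## 5 The lower bound

Call an idempotent $c$ *good* if
$$\kappa_c(N)+\kappa_c\big(N^\perp\cap E(c)\big)\ge\operatorname{rank}c\qquad\text{for every subspace }N\subseteq E(c).$$
We shall prove that all idempotents are good. The pieces produced by splitting the two feasible sets need not be orthogonal complements of each other, but the discrepancy works in our favor.

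**Lemma 5.1.** *Let $c,u,v$ be mutually orthogonal idempotents, let $L\subseteq E$ be a subspace, and put*
$$N:=(\pi_{c+u}L)\cap E(c),\qquad M:=(\pi_{c+v}L^\perp)\cap E(c).$$
*If $c$ is good, then $\kappa_c(N)+\kappa_c(M)\ge\operatorname{rank}c$.*

*Proof.* The orthogonal complement of $\pi_{c+v}L^\perp$ in $E(c+v)$ is $L\cap E(c+v)$. Hence
$$M^\perp\cap E(c)=\pi_c\big(L\cap E(c+v)\big).$$
On $E(c+v)$ the maps $\pi_c$ and $\pi_{c+u}$ agree, so this space is contained in $N$. The claim follows from the monotonicity of $\kappa_c$. □

**Lemma 5.2.** *In the setting of Proposition 4.2, let $\Phi_P,T_P$ be the face and the transverse cone of $\mathcal F(P)$ at $x^*$, and let $\Phi_D,T_D$ be those of $\mathcal F(D)$ at $s^*$. If $c_0,\dots,c_m$ are good, then*
$$\kappa(\Phi_P)+\kappa(T_P)+\kappa(\Phi_D)+\kappa(T_D)\ge r.\tag{5.1}$$

*Proof.* For $0\le j\le m$ put $L_j=(\pi_{\ge j}L)\cap E(c_j)$ and $M_j=(\pi_{\le j}L^\perp)\cap E(c_j)$. Since $\Phi_P=(x^*+L_0)\cap K(c_0)$, we have $\kappa(\Phi_P)\ge\kappa_{c_0}(L_0)$. Proposition 4.2 *ii)* and Corollary 3.5 give $\kappa(T_P)\ge\sum_{j\ge1}\kappa_{c_j}(L_j)$. The same argument with the idempotents in reverse order gives $\kappa(\Phi_D)+\kappa(T_D)\ge\sum_j\kappa_{c_j}(M_j)$. By Lemma 5.1, $\kappa_{c_j}(L_j)+\kappa_{c_j}(M_j)\ge\operatorname{rank}c_j$. Summation over $j$ proves (5.1). □

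**Theorem 5.3.** *Every strictly feasible instance over a symmetric cone of rank $r$ satisfies*
$$\kappa\big(\mathcal F(P)\big)+\kappa\big(\mathcal F(D)\big)\ge r .$$
*Equivalently, every idempotent of a Euclidean Jordan algebra is good.*

*Proof.* We use induction on the rank. The zero idempotent is good. Assume that all idempotents of rank less than $r$ are good.

*Case 1: $x_0\notin L$ and $s_0\notin L^\perp$.* Then $x^*\ne0$ and $s^*\ne0$. So $c_0$ and $c_m$ are both nonzero, and every $c_j$ has rank less than $r$. The claim follows from Lemma 5.2 and Proposition 3.4.

*Case 2: $x_0\in L$.* (The case $s_0\in L^\perp$ is symmetric.) Now $\mathcal F(P)=L\cap K$. Fix a primitive idempotent $d$ and scale $x_0$ so that $\langle x_0;d\rangle=1$. Consider the auxiliary instance $(\tilde L,x_0,s_0)$ with
$$\tilde L:=L\cap d^\perp,\qquad\tilde L^\perp=L^\perp+\mathbb Rd .$$
For the rest of the proof, $x^*$, $s^*$ and $c_0,\dots,c_m$ belong to this auxiliary instance. Note that $x^*\in L$ and $\langle x^*;d\rangle=1$.

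Choose $g$ for $x^*$ as in Proposition 2.2 *v)*, and replace $(L,x_0,s_0)$ by $(gL,gx_0,(g^*)^{-1}s_0)$. This changes the feasible sets by linear isomorphisms. Since $g^*d=d$, it also replaces $\tilde L$ by $g\tilde L$ and $x^*$ by $gx^*$. We may therefore assume that
$$x^*=d+y,\qquad y\in K(b)^\circ,\qquad c_0=d+b,$$
where $b$ is an idempotent orthogonal to $d$. The idempotents $b,c_1,\dots,c_m$ sum to $e-d$, so they are all good.

We first split $\mathcal F(P)$ at $x^*$. Put $L_0=L\cap E(b)$ and $L_j=(\pi_{\ge j}L)\cap E(c_j)$ for $j\ge1$. The face at $x^*$ has the section $(\mathbb Rx^*+L_0)\cap K(c_0)$, to which Lemma 3.3 *iii)* applies. Since $L\supseteq\tilde L$, each $L_j$ with $j\ge1$ meets $K(c_j)^\circ$, so Corollary 3.5 applies to the transverse cone. Proposition 3.4 now gives
$$\kappa\big(\mathcal F(P)\big)\ \ge\ 1+\kappa_b(L_0)+\sum_{j=1}^m\kappa_{c_j}(L_j).\tag{5.2}$$

Next write $s^*=\hat s-td$ with $\hat s\in s_0+L^\perp$. From $\langle x^*;s^*\rangle=0$ and $x^*\in L$ we get $t=\langle x^*;s_0\rangle>0$. Thus $\hat s=s^*+td$ lies in the original dual feasible set and has support $c_m+d$. We split $\mathcal F(D)$ at $\hat s$. With $b_j:=b+c_1+\dots+c_j$, put
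$$M_0=\pi_bL^\perp,\qquad M_j=(\pi_{b_j}L^\perp)\cap E(c_j)\quad(0<j<m),\qquad M_m=L^\perp\cap E(c_m).$$
The face at $\hat s$ has the section $td+\big((s^*+M_m)\cap K(c_m)\big)$ through $\hat s$. Its corner number is therefore at least $\kappa_{c_m}(M_m)$.

The transverse cone at $\hat s$ is $\pi_{b_{m-1}}L^\perp\cap K(b_{m-1})$. Since $\pi_{b_j}d=0$, we have
$$\pi_{b_j}L^\perp=\pi_{b_j}\pi_{\le j}\tilde L^\perp\qquad(0\le j<m).$$
Proposition 4.2 *iii)* for the auxiliary instance thus shows that $M_j$ meets $K(c_j)^\circ$ for $0<j<m$, and that $M_0$ meets $K(b)^\circ$. We apply Corollary 3.5 with the idempotents in the order $c_{m-1},\dots,c_1,b$, and obtain from Proposition 3.4
$$\kappa\big(\mathcal F(D)\big)\ \ge\ \kappa_b(M_0)+\sum_{j=1}^m\kappa_{c_j}(M_j).\tag{5.3}$$

Each pair $(L_j,M_j)$ has the form required in Lemma 5.1, with
$$(c,u,v)=\begin{cases}(b,\ e-b,\ 0)&\text{for }j=0,\\(c_j,\ c_{j+1}+\dots+c_m,\ b_{j-1})&\text{for }0<j<m,\\(c_m,\ 0,\ e-c_m)&\text{for }j=m.\end{cases}$$
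The sum of the right-hand sides of (5.2) and (5.3) is therefore at least $1+\operatorname{rank}(e-d)=r$. □

*Proof of Theorem 1.1.* Let $(x^*,s^*)$ again be the limit of the central path of the given instance. By Theorem 5.3, inequality (5.1) holds without any hypothesis.

The domain $\mathcal F(PD)$ is a slice of the symmetric cone $K\times K$. Its face at $(x^*,s^*)$ is $\Phi_P\times\Phi_D$, and its transverse cone is $T_P\times T_D$. On this domain
$$\delta(x,s)=\langle x;s^*\rangle+\langle x^*;s\rangle,\tag{5.4}$$
and $(s^*,x^*)\in E(e-c_0)\times E(e-c_m)$. Proposition 3.4, Lemma 3.3 *i)* and (5.1) give $\kappa(\mathcal F_\eta(PD))\ge r$. The first claim follows from Lemma 3.2, and the second from the sum rule in Proposition 2.1. □

For self-dual systems the theorem bounds the parameter of a single feasible set.

**Corollary 5.4.** *Let $A:E\to E$ be skew-adjoint and $q\in E$, and suppose that $A\bar x+q\in K^\circ$ for some $\bar x\in K^\circ$. Then $C:=\{x\in K:Ax+q\in K\}$ satisfies $\vartheta(C)\ge r$.*

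*Proof.* Over $K\times K$ take $L=\{(x,Ax):x\in E\}$, so that $L^\perp=\{(Ay,y):y\in E\}$. With $x_0=(\bar x,A\bar x+q)$ and $s_0=(A\bar x+q,\bar x)$, both feasible sets are affinely isomorphic to $C$. Theorem 1.1 gives $2\vartheta(C)\ge2r$. □

**Remark 5.5.** The inequality $\vartheta(\mathcal F(PD))\ge\vartheta(K)$ fails badly for general cones. Take a unit vector $w=(w_1,w_2)\in\mathbb R^k\times\mathbb R^k$ with $\|w_1\|=\|w_2\|$. Cut the unit ball by $2k$ half-spaces whose boundaries pass through $0.9w$ and whose outer normals are linearly independent and close to $w$. The resulting body $B$ still contains the unit balls of both factors. It has a simple vertex, so the cone $K$ over $B$ satisfies $\vartheta(K)\ge2k$. For $L=\mathbb R^k\times\{0\}\times\{0\}$ and $x_0=s_0=(0,0,1)$, the primal feasible set is a ball and the dual feasible set is a Lorentz cone. Thus $\vartheta(\mathcal F(PD))\le3$.

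## 6 The range of the barrier parameter

**Lemma 6.1.** *Let $F$ be a $\nu$-self-scaled barrier for $K$. If $L^\perp\cap K\ne\{0\}$, then the restriction of $F$ to $\mathcal F(P)$ has parameter at most $\nu-1$.*

*Proof.* Let $0\ne s\in L^\perp\cap K$ and $x\in\mathcal F(P)^\circ$. Scale $s$ so that $\langle x;s\rangle=1$. Since $s$ is nonnegative on $K$, Proposition 2.1 *i)* shows that its dual local norm satisfies $\|s\|^*_x\le1$. Logarithmic homogeneity gives $F''(x)x=-F'(x)$ and $\langle x;-F'(x)\rangle=\nu$. Hence
$$\big(\|F'(x)+s\|_x^*\big)^2=\nu-2+\big(\|s\|^*_x\big)^2\le\nu-1 .$$
The forms $F'(x)$ and $F'(x)+s$ agree on $L$, which proves the claim. □

*Proof of Theorem 1.2.* *i)* If $L^\perp\cap K=\{0\}$, then $L$ meets $K^\circ$ by separation. So Lemma 6.1 applies to at least one of the two feasible sets. On the other one the parameter is at most $\nu$.

*ii)* The inequality follows from *i)* and Theorem 1.1. For equality take $L=\mathbb Re$ and $x_0=s_0=e$. Then $\mathcal F(P)$ is a ray, so $\vartheta(\mathcal F(P))=1$, while $F(te)=-r\ln t$ has least parameter $r$. On $\mathcal F(D)$ the standard barrier has parameter at most $r-1$ by Lemma 6.1, and no barrier has a smaller one by Theorem 1.1. The least parameter of a barrier is the supremum of the squared local norm of its gradient, so it is additive over products. Thus $\mathfrak F$ has least parameter $2r-1$, whereas $\vartheta(\mathcal F(PD))=r$.

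*iii)* By the classification of simple Euclidean Jordan algebras ([4], Chapter V), $E$ contains the real symmetric $r\times r$ matrices as a subalgebra with the same identity. Their diagonal units $d_1,\dots,d_r$ form a Jordan frame. Let $E_{ij}$ be its off-diagonal Peirce spaces. For $1\le k\le r$ take
$$L=\bigoplus_{i<j\le k}E_{ij},\qquad x_0=e,\qquad s_0\in K^\circ\text{ arbitrary}.$$
All $d_i$ lie in $L^\perp$. Lemma 3.3 *ii)*, applied to the maps $w\mapsto s_0+t^{-1}\sum_iw_id_i$, gives $\kappa(\mathcal F(D))\ge\kappa(\mathbb R^r_+)\ge r$.

The set $\mathcal F(P)$ has a section through $e$ that is a copy of the real $k\times k$ positive semidefinite matrices with unit diagonal. Split this section at the all-ones matrix. No nonzero diagonal matrix annihilates $\mathbf 1$. By taking orthogonal complements, the matrices with zero diagonal therefore compress onto all symmetric operators on $\mathbf 1^\perp$. So the transverse cone is the full semidefinite cone of order $k-1$. Its diagonal section gives $\kappa(\mathcal F(P))\ge k-1$. Consequently $\vartheta(\mathcal F(PD))\ge r+k-1$.

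Conversely, Lemma 6.1 applied in $E(d_1+\dots+d_k)$ shows that the standard barrier has parameter at most $k-1$ on $\mathcal F(P)$. Hence $\vartheta(\mathcal F(PD))=r+k-1$. □

**Example 6.2.** For real matrices and $k=r$, the instances above are the max-cut relaxations, with arbitrary objective. For $r=2$ and $s_0=e$, the domain $\mathcal F(PD)$ is affinely isomorphic to $[-1,1]\times\mathbb R^2_+$. It needs parameter $3$, although the standard barrier has $\nu=2$. This is a counterexample to the parameter stated in Lemma 3.4 of [6]. □

## 7 A consequence for short-step methods

Nesterov-Todd [14] showed that the primal-dual central path is nearly geodesic in the metric of $\mathfrak F$, which limits the speed of methods that take short steps in that metric. When the solution is unique, our corners accumulate at it. This gives a limit for barriers adapted to the instance as well.

**Theorem 7.1.** *Consider a strictly feasible instance over a symmetric cone of rank $r$ with a unique optimal pair $z^*=(x^*,s^*)$. Let $f$ be any $\vartheta$-self-concordant barrier for $\mathcal F(PD)$, and fix $z_0\in\mathcal F(PD)^\circ$. Suppose that strictly feasible points $z_0,\dots,z_N$ satisfy $\|z_{i+1}-z_i\|_{z_i}\le1/2$ in the local norms of $f$, and that $\|z_N-z^*\|\le t$ in the Euclidean norm. Then*
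$$N\ \ge\ \frac{r-o(1)}{\sqrt\vartheta}\,\log_2\frac1t\qquad(t\to0),$$
*where the $o(1)$ term depends only on the instance, $f$ and $z_0$. If $z^*$ is strictly complementary, the hypothesis $\|z_N-z^*\|\le t$ may be replaced by $\delta(z_N)\le t$.*

*Proof.* The pair $z^*$ is the limit of the central path. By (5.4), all points of $\Phi_P\times\Phi_D$ are optimal, so both faces are single points. Inequality (5.1) gives $k:=\kappa(T_P\times T_D)\ge r$.

We work in $E\times E$. Let $c$ be the support of $z^*$ and $c'$ its complementary idempotent. Fix $\beta>0$. Choose a $(k,\varepsilon)$-corner $\varphi$ of $T_P\times T_D$, with $\varepsilon$ so small that the right-hand side of (3.1) is at least $r-\beta$. With $\sigma$ as in (3.2), put
$$u=\sigma\varphi(\mathbf 1),\qquad u'=\sigma\varphi(\varepsilon\mathbf 1),\qquad w_t=z^*+tu .$$
For small $t$, the map $z^*+t\sigma\varphi$ is a $(k,\varepsilon)$-corner of $\mathcal F(PD)$. Lemma 3.2 gives
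$$f'(w_t)[t(u'-u)]\ge r-\beta .$$
Fix $\tau>0$ with $z^*+\tau u'\in\mathcal F(PD)^\circ$. For small $t$ the point $w_t+\tau u'$ is feasible, so $f'(w_t)[tu']\le\vartheta t/\tau$. Hence $-t\frac{d}{dt}f(w_t)\ge r-2\beta$ for small $t$, and integration yields
$$f(w_t)\ge(r-2\beta)\ln(1/t)-O(1).\tag{7.1}$$

Either hypothesis on $z_N$ implies that $z_N$ is bounded and that $\|\pi_{c'}z_N\|=O(t)$. For the distance hypothesis this is immediate. For the gap hypothesis it follows from the compactness of $\mathcal F_1(PD)$ and from (5.4), because $(s^*,x^*)$ then has support $c'$.

By (3.3), $w_t\asymp c+tc'$. The upper bound in Lemma 4.1 therefore gives $z_N\preceq\rho w_t$ for a constant $\rho>1$. So $z':=(\rho w_t-z_N)/(\rho-1)$ is feasible, and $w_t=\rho^{-1}z_N+(1-\rho^{-1})z'$. Proposition 2.1 *iii)* gives
$$f(z_N)\ge f(w_t)-\vartheta\ln\rho.\tag{7.2}$$

Finally, for $h=z_{i+1}-z_i$, Proposition 2.1 *ii)* gives
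$$f(z_{i+1})-f(z_i)\le\sqrt\vartheta\int_0^1\|h\|_{z_i+\lambda h}\,d\lambda\le\sqrt\vartheta\int_0^1\frac{d\lambda}{2-\lambda}=\sqrt\vartheta\,\ln2 .$$
Together with (7.1) and (7.2), this shows that $N\sqrt\vartheta\ln2\ge(r-2\beta)\ln(1/t)-O(1)$. Since $\beta>0$ was arbitrary, the theorem follows. □

On every such instance, then, any barrier with parameter $O(r)$ asymptotically requires $\Omega(\sqrt r\,\log(1/t))$ short steps to come within distance $t$ of the solution.
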